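# Confidence Curves across Rounds: Why Halving Schedules Are Geometric

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty-guided hyperparameter optimization (HPO) discards candidates by consulting a *confidence curve*, the probability that the best candidate is among the current top $k$. This paper asks what the curves of an early and a late round imply about the rounds between them. The answer is an interpolation inequality that holds for every Gaussian model, with any means, correlations and number of candidates. If shortlists of sizes $k_0$ and $k_2$ suffice at two posterior covariances, then a shortlist of size $O(k_0^{1-\theta}k_2^{\theta})$ suffices at half of their weighted geometric mean. Consequently, under power-law decay of uncertainty, halving with polylogarithmic padding is nearly as reliable as training all $n$ candidates to the end, at cost $n\,\mathrm{polylog}\,n$ instead of $n^2$. No uniformly valid schedule keeps substantially fewer candidates. For independent candidates a faster law holds: halving the variance takes the square root of the shortlist.

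## 1 Introduction

An early-stopping method must decide how many candidates to keep in each round. Successive Halving (SH) keeps a fixed fraction [2, 3]. Liu, Zhang, Guan and Shen [1] instead give each converged loss a Gaussian distribution, compute the confidence curve, and choose the cut by looking one round ahead.

A multi-round method depends on the whole sequence of curves, and it is not clear which sequences can occur. Could the eventual winner stay hidden among thousands of equally plausible rivals for most of the training, and then emerge in the last few rounds? If a Gaussian model could make this likely, no fixed schedule would be safe.

This paper shows that it cannot, provided uncertainty falls steadily. Up to an error with an exponential tail, the logarithm of the winner's rank lies below the chord joining its early and late bounds (Theorem 1). That chord is a geometric schedule. This gives a guarantee for halving that involves neither gaps nor prior parameters (Theorem 2), together with a nearly matching lower bound (Theorem 4). Theorem 5 determines the opposite extreme, the fastest rate at which a shortlist can shrink.

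## 2 Background and Related Work

**Guarantees for halving.** The classical analyses [2, 3] express the budget of SH through the gaps between candidates, and [4] extends them to approximately best candidates. These bounds promise no saving over uniform training when the gaps are comparable. Bayesian analyses [5, 6, 7] give bounds that depend on the prior's parameters. Theorem 2 is also Bayesian, but it compares halving directly with full training, uniformly over priors.

**Shortlists and ranks.** Keeping the smallest set with a prescribed posterior probability goes back at least to Gupta and Yang [8]. The rank of the best item under a noisy measurement, and the evolution of ranks under diffusion, have been studied for identically distributed items [9, 10]. To my knowledge, no inequality linking three rounds was known for general Gaussian candidates.

**Gaussian tools.** Nelson's hypercontractivity [11] limits how fast a label can be learned, and Theorem 5(a) is a direct application of it. Theorem 1 limits how *late* a label can be learned, and it is false for general labels. Its proof uses Föllmer's entropy formula [12, 13]. Averaging controls to exploit convexity is Borell's idea [14], and converting a martingale into a drift follows Eldan, Mikulincer and Zhai [15]. The new step is to average away a time-dependent share of the noise (Lemma 1).

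## 3 Confidence Curves across Rounds

This section sets up the model, states the interpolation inequality, and applies it to discarding.

### 3.1 Uncertainty Model

The converged loss of candidate $i\in[n]$ is
$$\nu_i=\mu_i+\mathbf u_i^\top Z,\qquad Z\sim\mathcal N(0,\Sigma_0)\ \text{ in }\mathbb R^r,$$
where the pairs $(\mu_i,\mathbf u_i)$ are distinct. The dimension is arbitrary, so $Z$ can contain both the shared factors and the private errors of [1]. The *winner* is $W=\arg\min_i\nu_i$. Candidate $i$ wins on a closed convex set $A_i\subset\mathbb R^r$, and these sets overlap only in Lebesgue-null sets.

At checkpoint $j$, the posterior of $Z$ is $\mathcal N(\hat Z_j,\Sigma_j)$. Here $\hat Z_0=0$, and $\Sigma_0\succeq\Sigma_1\succeq\cdots\succ0$ are deterministic. The increments $\hat Z_j-\hat Z_{j-1}$ and the final residual are independent centered Gaussians. Any fixed design with jointly Gaussian observations and nondegenerate posteriors has this form.

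### 3.2 Confidence Curve and the Rank of the Winner

**Definition 1** (Confidence curve). Let $p_i^j=\Pr(W=i\mid\hat Z_j)$. Sort the candidates by decreasing $p_i^j$, breaking ties by index, and let $N_j$ be the position of $W$. The confidence curve $P_k^j$ is the sum of the $k$ largest $p_i^j$. Its mean is
$$\bar P_k^j=\mathbb E P_k^j=\Pr(N_j\le k).$$

For independent candidates with equal variances, as in Section 3.3.1 of [1], this is the order of predicted loss. In general it gives the highest possible curve. Note that $N_j>k$ implies $p_W^j\le1/k$.

### 3.3 Theoretical Analysis

The weighted geometric mean of two covariances is
$$\Sigma_0\#_\theta\Sigma_2=\Sigma_0^{1/2}\big(\Sigma_0^{-1/2}\Sigma_2\Sigma_0^{-1/2}\big)^{\theta}\,\Sigma_0^{1/2}.$$
The main result is proved in Appendix B.1.

**Theorem 1.** *Let $\theta,\varepsilon\in(0,1)$, and suppose that three checkpoints satisfy*
$$\Sigma_1\preceq(1-\varepsilon)\,\Sigma_0\#_\theta\Sigma_2 .$$
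*Then for all positive integers $k_0,k,k_2$,*
$$\Pr\big(N_0\le k_0,\ \ p_W^1\le 1/k,\ \ N_2\le k_2\big)\le\Big(\frac{k_0^{1-\theta}k_2^{\theta}}{k}\Big)^{\varepsilon/(1+\varepsilon)}.\tag{3.1}$$
*In particular, when $\varepsilon=1/2$,*
$$1-\bar P^1_k\le(1-\bar P^0_{k_0})+(1-\bar P^2_{k_2})+\big(k_0^{1-\theta}k_2^{\theta}/k\big)^{1/3}.$$

The only property of the winner used in the proof is that the sets $A_i$ form a convex partition. The theorem therefore also applies when the label is the set of the best few candidates, or the complete ranking.

Convexity cannot be dropped. Take $r=1$ and the label $\lfloor Z/\Delta\rfloor \bmod n$ with $\Delta$ tiny. This label is known once the posterior standard deviation is well below $\Delta$, but it is still almost uniform at standard deviation of order $\sqrt\Delta$.

### 3.4 Discarding Mechanism

Let $n=2^m$, and let round $j\in\{0,\dots,m\}$ end at epoch $t_j=2^jt_0$.

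**Assumption 1.** *The covariance at epoch $t$ is $\mathrm{diag}\big((t/t_0)^{-2a_c}\big)_{c\le r}$, with all $a_c\ge a>0$. Stopping some candidates does not change the posterior of the survivors' losses.*

Equal exponents give the uncertainty $f(t)\propto t^{-a}$ considered in [1]. The second condition holds for independent candidates. It also holds when each loss is observed with noise whose covariance is proportional to the prior covariance of the losses.

**Full training** runs every candidate to $t_m$ and returns the most probable winner. Its error is $e=\Pr(N_m>1)$, and it uses $n(n-1)t_0$ epochs after round 0.

**Padded halving** ranks the survivors by their posterior probability of being the best survivor. At rounds $j=1,\dots,m-1$ it keeps the top
$$K_j=\min\{n,\lceil\Lambda\, n2^{-j}\rceil\},\qquad \Lambda=2^{1/(2a)}(m/\delta)^3,$$
where $\delta\in(0,1)$. At round $m$ it returns the top survivor.

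**Theorem 2.** *Under Assumption 1, for all $(\mu_i,\mathbf u_i)$, the probability that full training finds the winner while padded halving discards it is at most $\delta$. Padded halving errs with probability at most $2(e+\delta)$, and uses at most $2\Lambda m\,nt_0$ epochs after round 0.*

The proof is in Appendix B.2.

**Example 3.** *For $f(t)=1/t$, the padding is $\Lambda=\sqrt2\,(\log_2 n/\delta)^3$. At fixed $\delta$ the cost is $O(nt_0\log^4n)$, however close or correlated the candidates are.*

## 4 Extremal Cases

### 4.1 Slowest Case: A Grid of Correlated Candidates

The list sizes of SH are necessary in every round (Appendix B.3).

**Theorem 4.** *Let $d=1/a$ be an integer and let $\delta\in(0,1)$. There is $c_0=c_0(d,\delta)>0$ such that, for every sufficiently large multiple $m$ of $d$, some instance with $n=2^m$, $r=d$ and all $a_c=a$ has both of these properties:*

1. *Full training errs with probability at most $\delta$.*
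2. *For each $j$, any rule that holds at most $c_0\,n2^{-j}$ candidates after round $j$ retains the winner with probability at most $\delta$.*

This covers $f(t)=t^{-1}$, $t^{-1/2}$ and $t^{-1/4}$. For these rates, Theorem 1 gives the worst-case size of a single safe cut up to a constant. Theorem 2 gives the whole schedule up to a factor $O(\log^3n)$.

### 4.2 Fastest Case: Independent Candidates

The other extreme is attained by every independent instance (Appendix B.4).

**Theorem 5.** *Let $\Sigma_1=s\Sigma_0$ with $0<s<1$. Let $k_0\ge2$, $\ell=s\ln k_0$ and $x>0$.*

*(a) For every instance, if $\ln k\le\ell-2x\sqrt\ell$, then $\bar P^1_k\le \bar P^0_{k_0}+e^{-x^2}$.*

*(b) For independent losses with any means and positive variances, if $\ln k\ge(\sqrt\ell+4x)^2$, then $\bar P^1_k\ge \bar P^0_{k_0}-4e^{-x^2}$.*

For independent candidates, the present curve thus forecasts the next mean curve. A shortlist of size $k_0$ becomes one of size $k_0^{\,s}$, up to a factor $\exp O(1+\sqrt{s\ln k_0})$. No correlation structure shrinks it faster.

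## 5 Conclusion

Confidence curves lie between two sharp laws. The logarithm of the shortlist can fall as fast as the variance, which happens for independent candidates. Between two checkpoints it can fall as slowly as a linear function of the log-variance, which happens on a grid. The second law is the schedule of SH.

The guarantees assume a calibrated Gaussian model and do not hold for each fixed loss vector. They also require uncertainty to fall as stated, so they exclude a factor about which early training reveals nothing. The padding in Theorem 2 comes from a union bound and is too conservative for small pools. Its optimal order remains open.

## A Method Details

### A.1 An Auxiliary Clock

The geometric mean commutes with invertible linear changes of coordinates. In Theorem 1 we may therefore assume $\Sigma_0=I$ and $\Sigma_2=\mathrm{diag}(s_c)$ with $0<s_c\le1$. Then $\Sigma_0\#_\theta\Sigma_2=\mathrm{diag}(s_c^\theta)$.

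Put $\alpha=\varepsilon(1-\theta)$, $\beta=\varepsilon\theta$ and $\kappa=\alpha\theta=\beta(1-\theta)$. Let $\omega(\tau)$ equal $1+\alpha$ on $[0,1)$, $1-\beta$ on $[1,2)$, and $1$ on $[2,3]$. By continuity, choose $h_c\ge0$ with
$$s_c\Big[1+(1-\beta)\big(e^{(1-\theta)h_c}-1\big)+(1+\alpha)\big(e^{h_c}-e^{(1-\theta)h_c}\big)\Big]=1 .$$
Let $g(\tau)=(\max_ch_c)\max\{0,\min(\tau,2-\tau)\}$ and $g_c=\min(g,h_c)$. Define the continuous nonincreasing functions
$$\Omega_c(\tau)=\begin{cases}s_ce^{h_c-\theta g_c(\tau)},&0\le\tau\le1,\\ s_ce^{(1-\theta)g_c(\tau)},&1\le\tau\le2,\\ s_c(3-\tau),&2\le\tau\le3,\end{cases}$$
and set
$$\lambda_c=-\omega\,\Omega_c',\qquad \rho=e^{-\kappa g}\in(0,1],\qquad \Gamma_c=e^{-\kappa g_c}\Omega_c .$$

These functions satisfy
$$-\Gamma_c'=\rho\lambda_c\ \text{ a.e.},\qquad \Gamma_c\ge\rho\,\Omega_c,\qquad \Gamma_c(0)=\Omega_c(0),\qquad\Gamma_c(3)=0.\tag{A.1}$$
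Only the first identity needs checking. Where $g>h_c$, both sides vanish. Elsewhere $\Gamma_c=\rho\,\Omega_c$ and $(\ln\Gamma_c)'=\omega(\ln\Omega_c)'$ almost everywhere, because $\theta+\kappa=(1+\alpha)\theta$ and $1-\theta-\kappa=(1-\beta)(1-\theta)$.

They also satisfy
$$\int_0^3\lambda_c=1,\qquad\int_2^3\lambda_c=s_c,\qquad s_c^*:=\int_1^3\lambda_c\ge(1-\varepsilon)s_c^\theta.\tag{A.2}$$
The equalities follow from the definitions. The first gives $\Omega_c(0)\ge1/(1+\alpha)$, so
$$s_c^*\ge(1-\beta)\Omega_c(1)=(1-\beta)\,\Omega_c(0)^{1-\theta}s_c^\theta\ge\frac{1-\beta}{1+\alpha}s_c^\theta\ge(1-\varepsilon)s_c^\theta .$$

Let $B$ be the coordinate process on $C([0,3],\mathbb R^r)$, with filtration $(\mathcal F_\tau)$ and Wiener measure $\mathbb P$. Define
$$X_{\tau,c}=\int_0^\tau\sqrt{\lambda_c}\,dB_c,\qquad \tilde\gamma=\mathcal N\big(0,\mathrm{diag}(\Omega_c(0))\big).$$
The integrands $\sqrt{\lambda_c}$ and $\sqrt{\rho\lambda_c}$ have bounded variation, so their integrals against $B$ are defined pathwise.

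### A.2 Entropy and Drift

Write $D(\cdot\|\cdot)$ for relative entropy. We use two facts from [12, 13].

**(F1)** If $D(Q\|\mathbb P)<\infty$, there is an adapted drift $v$ such that $V=B-\int v\,d\tau$ is a $Q$-Brownian motion and, for every $\tau$,
$$D_\tau:=D\big(Q|_{\mathcal F_\tau}\,\|\,\mathbb P|_{\mathcal F_\tau}\big)=\tfrac12\,\mathbb E_Q\int_0^\tau|v|^2 .$$

**(F2)** A Brownian motion plus an adapted drift $v$ has relative entropy at most $\frac12\mathbb E\int|v|^2$ with respect to $\mathbb P$.

## B Proofs

The following lemma is the only step that uses convexity.

**Lemma 1.** *Let $A$ be closed and convex. If $D(Q\|\mathbb P)<\infty$ and $Q(X_3\in A)=1$, then*
$$\ln\frac1{\tilde\gamma(A)}\le(1+\alpha)D_1+(1-\beta)(D_2-D_1)+(D_3-D_2).$$

*Proof.* Work under $Q$, with $v$ and $V$ from (F1). The right side equals $\frac12\mathbb E\int_0^3\omega|v|^2$. Enlarge the space by an independent Brownian motion $V'$, and use the filtration of $(B,V')$. We have
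$$X_{3,c}=\int_0^3\sqrt{\lambda_c}\,dV_c+Y_c,\qquad Y_c=\int_0^3\sqrt{\lambda_c}\,v_c\,d\tau\in L^2 .$$
Let $y_c+\int_0^3 C_c\cdot dV$ be the orthogonal projection of $Y_c$ onto the closed subspace of constants plus square-integrable stochastic integrals against $V$.

*Step 1: a lower bound on the weighted energy.* We claim that
$$J_c:=\frac{y_c^2}{\Omega_c(0)}+\int_0^3\frac{\mathbb E|C_c|^2}{\Omega_c}\,d\tau\ \le\ \mathbb E\int_0^3\omega v_c^2\,d\tau.\tag{B.1}$$
Fix $T<3$, and let $J_c^T$ be $J_c$ with its integral stopped at $T$. Consider the martingale
$$\xi_\tau=\frac{y_c}{\Omega_c(0)}+\int_0^{\tau\wedge T}\frac{C_c\cdot dV}{\Omega_c}.$$
The projection property and the martingale property give
$$J_c^T=\mathbb E[Y_c\xi_3]=\mathbb E\int_0^3\sqrt{\lambda_c}\,v_c\,\xi_\tau\,d\tau .$$
Since $\lambda_c/\omega=-\Omega_c'$, Fubini's theorem gives $\int_0^3(\lambda_c/\omega)\,\mathbb E\xi_\tau^2\,d\tau=J_c^T$. By Cauchy–Schwarz, $(J_c^T)^2\le J_c^T\;\mathbb E\int\omega v_c^2$. Letting $T\uparrow3$ proves (B.1).

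*Step 2: averaging away part of the noise.* The process
$$\tilde V=\int\sqrt\rho\,dV+\int\sqrt{1-\rho}\,dV'$$
is a standard Brownian motion. Let $\tilde X=\mathbb E[X_3\mid\tilde V]$, conditioning on the whole path. By convexity, $\tilde X\in A$ almost surely. Gaussian regression for the first term of $X_{3,c}$ and Itô's representation for the second give
$$\tilde X_c=\int_0^3\sqrt{\rho\lambda_c}\,d\tilde V_c+y_c+\int_0^3\tilde C_c\cdot d\tilde V,$$
with $\tilde C_c$ predictable for $\tilde V$.

The variable $Y_c$ is a function of $B$, and $V'$ remains a Brownian motion given $B$. Hence $Y_c$ is orthogonal to every stochastic integral against $V'$. For any Borel set $I\subset[0,3]$ it follows that
$$\int_I\mathbb E|\tilde C_c|^2d\tau=\mathbb E\Big[Y_c\int_I\tilde C_c\cdot d\tilde V\Big]=\int_I\sqrt\rho\;\mathbb E[C_c\cdot\tilde C_c]\,d\tau .$$
The two integrands agree almost everywhere, so Cauchy–Schwarz yields
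$$\mathbb E|\tilde C_c|^2\le\rho\,\mathbb E|C_c|^2\quad\text{for a.e. }\tau.\tag{B.2}$$

*Step 3: a new drift.* For $\tau<3$, put
$$\zeta_{c,\tau}=\frac{y_c}{\Gamma_c(0)}+\int_0^\tau\frac{\tilde C_c\cdot d\tilde V}{\Gamma_c},\qquad \tilde v_c=\sqrt{\rho\lambda_c}\,\zeta_c .$$
By Fubini's theorem, (A.1) and (B.2),
$$\mathbb E\int_0^3\tilde v_c^2\,d\tau=\frac{y_c^2}{\Gamma_c(0)}+\int_0^3\frac{\mathbb E|\tilde C_c|^2}{\Gamma_c}\,d\tau\le J_c.\tag{B.3}$$
Integration by parts gives
$$\int_0^T\sqrt{\rho\lambda_c}\,\tilde v_c\,d\tau=y_c+\int_0^T\tilde C_c\cdot d\tilde V-\Gamma_c(T)\zeta_{c,T}.$$
The last term tends to zero in $L^2$ as $T\uparrow3$, by the Itô isometry and dominated convergence. Therefore
$$\tilde X_c=\int_0^3\sqrt{\rho\lambda_c}\,\big(d\tilde V_c+\tilde v_c\,d\tau\big).$$
Without the drift, this vector would have law $\tilde\gamma$, by (A.1). Data processing, (F2), (B.3) and (B.1) now give
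$$\ln\frac1{\tilde\gamma(A)}\le D\big(\mathrm{law}(\tilde X)\,\|\,\tilde\gamma\big)\le\tfrac12\sum_cJ_c\le\tfrac12\,\mathbb E\int_0^3\omega|v|^2 .\qquad\square$$

### B.1 Proof of Theorem 1

*Embedding the checkpoints.* Under $\mathbb P$, set $Z=X_3$ and $\hat Z_2=X_2$. By (A.2) and the hypothesis, $S^*=\mathrm{diag}(s_c^*)\succeq\Sigma_1$.

The increment $X_2-X_1$ has covariance $S^*-\Sigma_2$. Using only this increment and randomness independent of $B$, split it into independent centered Gaussians $G$ and $G'$ with covariances $S^*-\Sigma_1$ and $\Sigma_1-\Sigma_2$. Put $\hat Z_1=X_1+G$. Then $(\hat Z_1,\hat Z_2,Z)$ has the required law, and $Z-\hat Z_1$ is independent of $(\mathcal F_1,\hat Z_1)$.

*One candidate.* Let $\mathcal E$ be the event in (3.1), and assume $\pi=\Pr(\mathcal E)>0$. Let $\mathcal E_i=\mathcal E\cap\{W=i\}$ and $\pi_i=\Pr(\mathcal E_i)$.

Fix $i$ with $\pi_i>0$, and let $Q$ be the law of $B$ given $\mathcal E_i$. Its density on $\mathcal F_\tau$ is $\phi_\tau/\pi_i$, where $\phi_\tau=\Pr(\mathcal E_i\mid\mathcal F_\tau)$. We need three estimates.

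- Since $\phi_3\le1$, we have $D_3\le\ln(1/\pi_i)$.
- Since $\Pr(\mathcal E_i\mid\mathcal F_1,\hat Z_1)\le p_i^1\mathbf 1\{p_i^1\le1/k\}$, we have $\phi_1\le1/k$. Hence $D_1\le\ln(1/\pi_i)-\ln k$.
- The conditions in $\mathcal E_i$ other than $W=i$ involve only $(\hat Z_1,\hat Z_2)$. Thus $\phi_3=\psi\,\mathbf 1\{W=i\}$ for an $\mathcal F_2$-measurable $\psi$, and $\phi_2=\psi\,p_i^2$. Hence $D_3-D_2=\mathbb E[\ln(1/p_i^2)\mid\mathcal E_i]$.

The right side of Lemma 1 equals $\varepsilon D_1+\beta(D_3-D_2)+(1-\beta)D_3$. Applying the lemma to $A_i$ gives
$$\ln\frac1{\tilde\gamma(A_i)}\le(1+\alpha)\ln\frac1{\pi_i}-\varepsilon\ln k+\beta\,\mathbb E\Big[\ln\frac1{p_i^2}\,\Big|\,\mathcal E_i\Big].\tag{B.4}$$

*All candidates.* Average (B.4) with the weights $w_i=\pi_i/\pi$, and let $H$ be their Shannon entropy. At most $k_0$ weights are positive, so $H\le\ln k_0$. The measure $\tilde\gamma$ does not depend on $i$, so $\sum_i\tilde\gamma(A_i)\le1$. By Gibbs' inequality, the averaged left side is at least $H$.

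Conditioning on $\hat Z_2$ shows that $\mathbb E[\mathbf 1\{N_2\le k_2\}/p_W^2]\le k_2$. Jensen's inequality then gives $\mathbb E[\ln(1/p_W^2)\mid\mathcal E]\le\ln(k_2/\pi)$. Consequently,
$$H\le(1+\alpha)\Big(H+\ln\frac1\pi\Big)-\varepsilon\ln k+\beta\ln\frac{k_2}\pi .$$
Rearranging gives $(1+\varepsilon)\ln\pi\le\alpha\ln k_0+\beta\ln k_2-\varepsilon\ln k$, which is (3.1). The second statement follows by a union bound. $\square$

### B.2 Proof of Theorem 2

Suppose $W$ is discarded at round $j$. Then $K_j<n$, which forces $j>1/(2a)$. The posterior probability assigned to that candidate of being the best survivor is at most $1/K_j$. Being best overall implies being the best survivor, so $p_W^j\le1/K_j$.

Apply Theorem 1 to rounds $0,j,m$, with $k_0=n$, $k_2=1$, $\varepsilon=1/2$ and $\theta=(j-\frac1{2a})/m$. Its hypothesis holds because $2a_c(j-m\theta)\ge1$ for every $c$. We obtain
$$\Pr\big(N_m=1,\ p_W^j\le1/K_j\big)\le\big(2^{1/(2a)}\,n2^{-j}/K_j\big)^{1/3}\le\delta/m .$$
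Summing over $j$ proves the first claim.

The event that $N_m=1$ and $W$ survives therefore has probability at least $1-e-\delta$. On this event, the choice of full training is the best survivor. The output of padded halving maximizes the conditional probability of being the best survivor, so it is the best survivor with probability at least $1-e-\delta$. The best survivor is $W$ with probability at least $1-e-\delta$. The total error is thus at most $2(e+\delta)$.

Finally, round $j\ge1$ trains at most $2\Lambda n2^{-(j-1)}$ candidates for $2^{j-1}t_0$ epochs each. Summing over the $m$ rounds gives the cost. $\square$

### B.3 Proof of Theorem 4

Let $q=2^{m/d}\ge2d/\delta$ and $b=4d/\delta$. Cut $[-b/2,b/2]^d$ into $n=q^d$ equal cubes with centers $x_i$, and set
$$\nu_i=\tfrac12|x_i|^2-x_i^\top Z .$$
The winner is the center nearest to $Z$.

At round $m$, consider returning the center nearest to $\hat Z_m$. This fails only if, in some coordinate, a point of a lattice of spacing $b/q$ lies between $\hat Z_{m,c}$ and $Z_c$. The density of $\hat Z_{m,c}$ is unimodal and at most 1, so its sum over any such lattice is at most $q/b+1$. The residual $Z_c-\hat Z_{m,c}$ is independent of $\hat Z_{m,c}$ and has mean absolute value at most $1/q$. Hence
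$$e\le d\,(1/b+1/q)\le\delta .$$

At round $j$, the posterior density of $Z$ is at most $2^j$, and each small cube has volume $b^d/n$. By Chebyshev's inequality, $Z$ lies outside the large cube with probability at most $4d/b^2\le\delta/2$. Any list of $K$ candidates chosen at round $j$ therefore contains $W$ with probability at most $\delta/2+Kb^d2^j/n$. Take $c_0=\delta/(2b^d)$. $\square$

### B.4 Proof of Theorem 5

*(a)* Nelson's inequality [11] states that
$$\|\mathbb E[F(Z)\mid\hat Z_1]\|_q\le\|F(Z)\|_{q_0}\qquad\text{for } q>1,\quad q_0=1+(1-s)(q-1).$$
Let $I$ be the set of candidates outside the initial top $k_0$, so that $p_i^0\le1/k_0$ on $I$. Put $\eta=1-1/q$. Hölder's inequality, followed by Nelson's inequality for $F=\mathbf 1_{A_i}$, gives
$$\Pr(N_0>k_0,\ N_1\le k)\le k^{\eta}\Big(\sum_{i\in I}(p_i^0)^{q/q_0}\Big)^{1/q}\le k^\eta\,k_0^{-(1/q_0-1/q)} .$$
Here $1/q_0-1/q=s(q-1)/(qq_0)\ge s\eta(1-\eta)$. The logarithm of the bound is thus at most $\eta^2\ell-2\eta x\sqrt\ell$. Choose $\eta=x/\sqrt\ell$, which is at most $1/2$ because $\ln k\ge0$. The bound becomes $e^{-x^2}$.

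*(b)* The claim is trivial for $x<1$, so let $x\ge1$. We may write $\nu_i=\mu_i-\sigma_iZ_i$ with $Z$ standard Gaussian. Its posterior mean can be realized as
$$\hat Z=(1-s)Z+\sqrt{s(1-s)}\,G,$$
with $G$ standard and independent of $Z$.

Choose $y$ with $\Pr(\min_i\nu_i\ge y)=e^{-x^2}$, and put $z_i=(\mu_i-y)/\sigma_i$. Let $\bar\Phi$ be the standard normal tail. Since $\prod_i(1-\bar\Phi(z_i))=e^{-x^2}$, we have $\sum_i\bar\Phi(z_i)\le x^2$. The updated scores $z_i'=(z_i-\hat Z_i)/\sqrt s$ satisfy $\mathbb E\bar\Phi(z_i')=\bar\Phi(z_i)$.

Each of the following events fails with probability at most $e^{-x^2}$:

- $Z_W>z_W$;
- $Z_i\le\sqrt{2\ln k_0+2x^2}$ for every $i$ in the initial top $k_0$;
- $G_W\ge-\sqrt2\,x$.

When all three hold and $N_0\le k_0$,
$$z_W'\le\sqrt s\,Z_W-\sqrt{1-s}\,G_W\le z_*:=\sqrt2\,(\sqrt\ell+2x).$$
The winner then belongs to the observable list $S=\{i:z_i'\le z_*\}$.

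We have $\mathbb E|S|\le x^2/\bar\Phi(z_*)$ and $\bar\Phi(z_*)\ge(2\pi)^{-1/2}e^{-(z_*+1)^2/2}$. By Markov's inequality, outside a further event of probability $e^{-x^2}$,
$$\ln|S|\le(\sqrt\ell+3x)^2+x^2+\ln\big(\sqrt{2\pi}\,x^2\big)\le(\sqrt\ell+4x)^2\le\ln k .$$
Replace $S$ by the empty list whenever $|S|>k$. The resulting list contains $W$ with probability at least $\bar P^0_{k_0}-4e^{-x^2}$, and the top-$k$ list does at least as well. $\square$
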